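\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{(#1){\downarrow}}
\newcommand{\clos}[1]{\overline{#1}}
\newcommand{\abs}[1]{\widehat{#1}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\Ver}{\mathrm{Ver}}
\newcommand{\PK}{\mathrm{PK}}
\newcommand{\SK}{\mathrm{SK}}
\newcommand{\SKa}{\mathrm{S'K}}
\newcommand{\PKa}{\mathrm{P'K}}
\newcommand{\SKb}{\mathrm{S''K}}
\newcommand{\PKb}{\mathrm{P''K}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\fst}{\mathrm{fst}}
\newcommand{\snd}{\mathrm{snd}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\fire}{\mathrm{fire}}

\title{General Deducibility Constraints with Negation are NP-Complete for
Key Substitution and Dolev-Yao Intruders}
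\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Some signature schemes let an intruder compute a new key pair under which an
existing signature is accepted, either for the same message (DSKS) or for
another one (DEO). Chevalier and Kourjieh proved that reachability is decidable
for these intruders. Their constraint systems are positive, the knowledge in
them increases, and their variables must originate from the intruder.

We remove these three restrictions. Satisfiability of arbitrary Boolean
combinations of deducibility constraints and equations is NP-complete for the
DSKS and DEO intruders. It is also NP-complete for every fixed theory made of
pairing, symmetric encryption, and subterm convergent rules on other symbols
whose patterns satisfy a syntactic acyclicity condition. For these theories this
solves the problem of general constraints with negation, raised by Avanesov,
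Chevalier, Rusinowitch and Turuani. Omitting any one of pairing, encryption and
acyclicity from the second statement admits undecidable theories. For all the
theories that we decide, the $\exists\forall^3$ fragment is undecidable.
\end{abstract}

\section{Introduction}

European law~\cite[Art.~26]{eidas} requires of an advanced electronic signature
that
\begin{quote}
``it is uniquely linked to the signatory; \ldots\ it is created using electronic
signature creation data that the signatory can, with a high level of confidence,
use under his sole control''.
\end{quote}
Such requirements compare several parties: one of them is able to perform a
computation, and the others are not. Unforgeability alone does not make a
signature point to a single party. Blake-Wilson and Menezes~\cite{BM99} showed
that, in several standard schemes, one can tailor a new key pair to a given
signed message. This is \emph{duplicate signature key selection} (DSKS), also
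called key substitution~\cite{MS04}. Attacks on \emph{destructive exclusive
ownership} (DEO)~\cite{PS05} change the message as well. Jackson \emph{et
al.}~\cite{JCCS19} found new attacks on protocols by adding weaknesses of this
kind to the symbolic model of signatures.

\paragraph{Protocol analysis by constraint solving.}
A deducibility constraint $E\rhd t$ states that the message $t$ can be computed
from the set of messages $E$. The main theorem of Chevalier and
Kourjieh~\cite{CK07} is that, for the DSKS intruder and for the DEO intruder,
one can decide systems made of equations and of constraints
$E_1\rhd v_1,\ldots,E_n\rhd v_n$. These systems have to be \emph{well-formed}:
the sets $E_i$ increase (\emph{monotonicity}), and the variables of $E_i$ are
among $v_1,\ldots,v_{i-1}$ (\emph{origination}). They describe what a single
intruder can do. They cannot describe parties with incomparable knowledge, or
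say that a party is unable to compute a message.

Later work has relaxed these restrictions separately. Well-formed systems are
decidable for all subterm convergent theories~\cite{Baudet05} (see
also~\cite{CK09}), and Avanesov, Chevalier, Rusinowitch and Turuani proved that
negative constraints can be added to them~\cite{ACRTneg}. Systems that need not
be well-formed are called \emph{general}. They arise when there are several
intruders that cannot communicate freely. Positive general systems are decidable
for the Dolev-Yao intruder with atomic keys~\cite{Mazare06}, and are in NP with
composed symmetric keys and a set constructor~\cite{ACRTgen}. They are
undecidable for subterm theories at large~\cite[App.~A]{ACRTgen}. The conclusion
of~\cite{ACRTneg} proposes general constraints \emph{with} negation as a more
challenging extension. We know of no earlier solution, even for pairing and
symmetric encryption alone, and of no result on general constraints with key
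substitution.

We prove that satisfiability of arbitrary Boolean combinations of deducibility
constraints and equations is NP-complete for every fixed \emph{admissible}
intruder system (Theorem~\ref{th:main}). Such a system is subterm convergent,
satisfies an acyclicity condition, and is of one of two types. Type~I consists
of pairing and symmetric encryption, with explicit destructors, together with
rules on other symbols. Type~II has no rule that returns a variable, and has a
public binary operation that no rule can match. It contains the two systems
of~\cite{CK07}. The theorem also covers both signature weaknesses at once, with
or without the Dolev-Yao primitives. It does not cover the set constructor
of~\cite{ACRTgen}, nor the cyclic theories that~\cite{ACRTneg} handles in the
well-formed case.

As in~\cite{RT03,ACRTgen}, we shrink a solution by replacing the parts of it
that the constraints do not mention, and we isolate the replacements as alien
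subterms, as is usual when theories are combined~\cite{CR05}. With negation, a
replacement has to let some parties recover a message and prevent the others
from doing so. Our main tool is a re-encryption of the solution under
polynomially many keys, each of which excludes one party. Indexing keys by the
parties they exclude is an idea from broadcast encryption~\cite{FN93}. Here the
keys cannot be distributed beforehand, and must themselves be computed and
transmitted within the given constraints.

\paragraph{Outline.}
Section~\ref{sec:example} gives an example and Section~\ref{sec:setting} the
definitions. Section~\ref{sec:model} shows that the key substitution intruders
are admissible, and Section~\ref{sec:ground} treats ground constraints. In
Section~\ref{sec:abstraction} we extract from a solution an abstraction of
polynomial size. In Section~\ref{sec:decision} we turn it into a small solution
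and prove the main theorem. Section~\ref{sec:limits} contains the undecidability
results, and Section~\ref{sec:conclusion} concludes.

\section{An example with three parties}\label{sec:example}

Let $s=\Sig(m,\SK(a))$ be the signature of a confidential document $m$. A sender
holds $s$ and the verification key $\PK(a)$, but not $m$. A receiver holds only
$m$. Can the sender pass $s$ to the receiver without revealing it to an observer
of the channel? The question is whether
\[
\{s,\PK(a)\}\rhd x\quad\wedge\quad\{x,m\}\rhd s\quad\wedge\quad
\neg\bigl(\{x,\PK(a)\}\rhd s\bigr)
\]
is satisfiable. The three knowledge sets are incomparable and one constraint is
negative, so none of the procedures cited above applies.

With the DSKS property the answer is yes. The sender transmits the substitute
signing key $x=\SKa(\PK(a),s)$. The receiver signs $m$ with it and obtains $s$.
The observer lacks $m$ and cannot do so.

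Adding pairs would not allow this solution to be replaced by a list of ground
subterms of the formula. Among those subterms the sender knows only $\PK(a)$,
which is useless, and $s$, which must stay hidden. A small solution therefore
has to contain cryptography of its own.

\section{Formal setting}\label{sec:setting}

\subsection{Basic notions}

Terms are built from a finite signature $\G$, an infinite set of free constants,
and an infinite set of variables. Free constants are handled as symbols of arity
$0$. The term $g(t_1,\ldots,t_m)$ has \emph{root} $g$ and \emph{arguments}
$t_1,\ldots,t_m$. The \emph{size} of a term, of a set of terms or of a
substitution is the number of distinct subterms in it. Terms are represented as
directed acyclic graphs.

A rewrite system $\R$ is a finite set of rules $l\to r$ without free constants.
When it is convergent, $\norm{t}$ denotes the normal form of $t$, and a
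\emph{message} is a ground term in normal form. A convergent system is
\emph{subterm convergent} if in each rule $r$ is a strict subterm of $l$ or a
message. We write $\Gr$ for the set of subterms of those right-hand sides that
are messages.

A \emph{pattern} is a non-variable strict subterm of a left-hand side. For each
rule $l\to r$ with $r\notin\Gr$ we fix a \emph{path} $q_0,\ldots,q_d$, where
$q_0$ is an argument of $l$, each $q_{e+1}$ is an argument of $q_e$, and
$q_d=r$. The terms $q_0,\ldots,q_{d-1}$ are patterns.

\subsection{Intruder deduction systems}

\begin{definition}
An \emph{intruder system} $\I$ consists of a signature $\G$, a subterm
convergent system $\R$ over $\G$, and a subset of $\G$ whose elements are called
\emph{public}. This subset contains a constant $0$ in normal form. All other
symbols, including the free constants, are \emph{private}.
\end{definition}

A \emph{deduction step} applies a public symbol $g$ to messages
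$u_1,\ldots,u_m$ and yields $\norm{g(u_1,\ldots,u_m)}$. It is a
\emph{composition} if $g(u_1,\ldots,u_m)$ is a message. Otherwise
$g(u_1,\ldots,u_m)=l\theta$ for a rule $l\to r$, the result is $r\theta$, and we
call the step a \emph{reduction} $l\theta\to r\theta$.

For a finite set $E$ of messages, $\clos{E}$ is the closure of $E$ under
deduction steps. Every free constant that occurs in $\clos{E}$ occurs in $E$. A
\emph{derivation} from $E$ is a finite sequence of pairwise distinct messages
that starts with the elements of $E$, in which each further message comes with a
step that yields it from earlier ones. Every finite subset of $\clos{E}$ is
contained in a derivation.

For a set $S$ of ground terms, let $[S]$ be the set of terms built from $S$ with
public symbols, without normalisation. We say that $S$ is \emph{stable} if every
reduction applied to messages of $[S]$ has its result in $[S]$. We prove
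non-deducibility with the following immediate fact:
\begin{equation}\label{eq:stable}
\text{if $S$ is stable and $E\subseteq[S]$, then $\clos{E}\subseteq[S]$.}
\end{equation}

\subsection{Constraint satisfaction problems}

\begin{definition}
A \emph{constraint formula} is a Boolean combination of atoms $t=t'$ and
$E\rhd t$, where $t,t'$ are terms and $E$ is a finite set of terms. A
substitution $\sigma$ that maps its variables to messages satisfies $t=t'$ if
$\norm{t\sigma}=\norm{t'\sigma}$. It satisfies $E\rhd t$ if
$\norm{t\sigma}\in\clos{\norm{E\sigma}}$.
\end{definition}

\noindent\underline{\textbf{$\I$-Satisfiability Problem}}\\
\hspace*{2em}\textbf{Input:} A constraint formula $\varphi$.\\
\hspace*{2em}\textbf{Output:} \textsc{Sat} iff some substitution satisfies
$\varphi$.
\medskip

The system $\I$ is fixed, and the constants in $O(\cdot)$ depend on it. The
$\I$-Reachability problem of~\cite{CK07} is the special case of well-formed
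conjunctions of atoms.

\subsection{Admissible systems}

For patterns $p$ and $p'$, write $p\succ p'$ if some non-variable argument of
$p$ is unifiable with $p'$ after renaming their variables apart. We call $\R$
\emph{acyclic} if the finite relation $\succ$ has no cycle. Pairing and
symmetric encryption are given by
\[
\R_{\rm pair}=\{\fst(\langle x,y\rangle)\to x,\ \snd(\langle x,y\rangle)\to y\},
\qquad
\R_{\rm enc}=\{\dec(\enc(x,y),y)\to x\}.
\]

\begin{definition}\label{def:adm}
An intruder system is \emph{admissible} if $\R$ is acyclic and the system is of
one of the following types.
\begin{description}
\item[Type I.] $\R=\R_0\cup\R_{\rm pair}\cup\R_{\rm enc}$, and the five symbols
$\langle\cdot,\cdot\rangle$, $\fst$, $\snd$, $\enc$, $\dec$ are public and do
not occur in $\R_0$.
\item[Type II.] No right-hand side is a variable. Moreover there is a public
symbol $h$ of arity at least $2$ such that $x\bullet y=h(x,0,\ldots,0,y)$ has no
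common instance with a pattern or a left-hand side. In this case we put
$\R_0=\R$.
\end{description}
\end{definition}

The rules of $\R_0$ may be non-linear and deep, and need not separate
constructors from destructors.

\section{Symbolic model for DSKS and DEO attacks}\label{sec:model}

We use the rewrite systems of~\cite{CK07}. The symbols $\PK$ and $\SK$ are
private, and all others, including $0$ and $1$, are public. Let $s$ abbreviate
$\Sig(x,\SK(y))$. Then
\[
\R_{\rm DSKS}=\left\{\begin{array}{l}
\Ver(x,s,\PK(y))\to1\\
\Ver(x,\Sig(x,\SKa(y_1,y_2)),\PKa(y_1,y_2))\to1\\
\Ver(x,s,\PKa(\PK(y),s))\to1\\
\Sig(x,\SKa(\PK(y),s))\to s
\end{array}\right.
\]
\[
\R_{\rm DEO}=\left\{\begin{array}{l}
\Ver(x,s,\PK(y))\to1\\
\Ver(x,\Sig(x,\SKb(y_1,y_2)),\PKb(y_1,y_2))\to1\\
\Ver(\mathrm{f}(\PK(y),s),s,\PKb(\PK(y),s))\to1\\
\Sig(\mathrm{f}(\PK(y),s),\SKb(\PK(y),s))\to s.
\end{array}\right.
\]
They define the intruder systems $\I_{\rm DSKS}$ and $\I_{\rm DEO}$, and their
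union defines $\I_{\rm KS}$. The Dolev-Yao system $\I_{\rm DY}$ has the rules of
$\R_{\rm pair}$ and $\R_{\rm enc}$, the rule
$\mathrm{adec}(\mathrm{aenc}(x,\PK(y)),\SK(y))\to x$, and any fixed set of
further symbols that occur in no rule, such as hash functions.

\begin{lemma}\label{lem:adm}
The systems $\I_{\rm DSKS}$, $\I_{\rm DEO}$ and $\I_{\rm KS}$ are admissible of
type~II. The system $\I_{\rm DY}$, and its union with any of these three, is
admissible of type~I.
\end{lemma}

\begin{proof}
Every right-hand side is $1$ or a strict subterm, and rewriting shortens terms.
In the union of all the rules, the only non-trivial critical pairs come from the
fourth rule of $\R_{\rm DSKS}$ or $\R_{\rm DEO}$ applied inside the second rule
of the same system. The third rule joins them. All the systems are thus subterm
convergent.

Let $\xi$ range over $\SKa,\PKa,\SKb,\PKb,\mathrm{f}$. Give rank $3$ to the
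patterns $\Sig(x,\xi(y_1,y_2))$, rank $2$ to the patterns $\xi(\PK(y),s)$, and
rank $1$ to $s$ and $\mathrm{aenc}(x,\PK(y))$. The remaining patterns have only
variables as arguments and get rank $0$. Since $s$ does not unify with a pattern
of rank $3$, the rank decreases along $\succ$.

For type~II take $x\bullet y=\Ver(x,0,y)$. No pattern has root $\Ver$, and in a
left-hand side with this root the second argument has root $\Sig$. The condition
for type~I is clear.\qed
\end{proof}

\section{Decidability of ground deducibility}\label{sec:ground}

The next lemma is essentially due to Abadi and Cortier~\cite{AC06}. We include a
proof for our setting.

\begin{lemma}\label{lem:ground}
For a fixed intruder system, given a finite set of messages $E$ and a message
$t$, one can decide in polynomial time whether $t\in\clos{E}$.
\end{lemma}

\begin{proof}
Let $W$ be the set of subterms of $E\cup\{t,0\}\cup\Gr$. Let $S$ be the least
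subset of $W$ that contains $E$ and $[S]\cap W$ and has the following property.
For every rule $g(p_1,\ldots,p_m)\to r$ with $g$ public and every $\theta$ with
values in $W$, if all $p_i\theta$ are in $[S]$ and $r\theta\in W$, then
$r\theta\in S$. The set $S$ is computable in polynomial time, and
$S\subseteq\clos{E}$. By~(\ref{eq:stable}) it suffices to show that $S$ is
stable, for then $\clos{E}\cap W=S$.

Consider a reduction $g(p_1,\ldots,p_m)\theta\to r\theta$ with all $p_i\theta$
in $[S]$. If $r\theta\notin W$, then $r\theta$ is a subterm of some $p_i\theta$.
It lies in $[S]$, because all subterms of terms of $[S]$ lie in $[S]\cup W$.

If $r\theta\in W$, obtain $\theta'$ from $\theta$ by replacing the values
outside $W$ with $0$. Then $p\theta\in W$ implies $p\theta'=p\theta$. Moreover
$p\theta\in[S]$ implies $p\theta'\in[S]$, by induction on $p$. Indeed, if
$p\theta\notin W$, either $p$ is a variable and $p\theta'=0$, or $p\theta$ has a
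public root and arguments in $[S]$. Hence $r\theta=r\theta'\in S$.\qed
\end{proof}

\section{Abstraction}\label{sec:abstraction}

In this section and the next we fix an admissible system, a formula $\varphi$ of
length $n$, and a substitution $\sigma$ from its variables to messages. Let
$E_1,\ldots,E_k$, with $k\le n$, be the sets $\norm{E\sigma}$ for the atoms
$E\rhd t$ of $\varphi$. Put $D_j=\clos{E_j}$; this is the knowledge of party
$j$. Let $\star$ be a free constant that occurs neither in $\varphi$ nor in
$\sigma$. It belongs to no $D_j$.

\subsection{Construction}

\paragraph{Rigid messages.}
The set of \emph{rigid} messages is the least set that contains $0$, $\star$,
$\Gr$ and $\norm{t\sigma}$ for all subterms $t$ of $\varphi$, and satisfies:
\begin{quote}
(R)\quad if $p$ is a pattern, $p\theta$ is rigid and $q$ is a non-variable
argument of $p$, then $q\theta$ is rigid.
\end{quote}
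All other messages are \emph{flexible}. A message is \emph{named} if it is rigid
or is an argument of a rigid message.

Take a new variable $z_u$ for each flexible message $u$, and let $\beta$ map
each $z_u$ to $u$. Define the abstraction of a message by
\[
\abs{u}=z_u\ \text{ if $u$ is flexible},\qquad
\abs{u}=g(\abs{u_1},\ldots,\abs{u_m})\ \text{ if $u=g(u_1,\ldots,u_m)$ is rigid}.
\]
Thus $\abs{u}\beta=u$. If $\theta$ maps variables to messages, $\abs\theta$
denotes the substitution $y\mapsto\abs{y\theta}$.

\paragraph{Profiles.}
To each message $u\notin D_j$ we attach a rigid message $w_j(u)\notin D_j$. If
$u$ is rigid, then $w_j(u)=u$. If $u$ is flexible and has an argument outside
$D_j$, then $w_j(u)=w_j(u')$ for the first such argument $u'$. Otherwise
$w_j(u)=\star$. The \emph{profile} of a message $u$ is
\[
\Lambda(u)=\{(j,w_j(u))\mid 1\le j\le k,\ u\notin D_j\}.
\]
If $u$ is flexible, each $w_j(u)$ is $\star$ or a strict subterm of $u$. A
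message outside $D_j$ with a public root has an argument outside $D_j$.
Therefore, if $u=g(u_1,\ldots,u_m)$ is flexible and $g$ is public,
\begin{equation}\label{eq:profile}
\Lambda(u)\subseteq\Lambda(u_1)\cup\dots\cup\Lambda(u_m).
\end{equation}

\paragraph{Selected reductions.}
For each $j$ fix a derivation $\Delta_j$ from $E_j$ that contains all rigid
messages of $D_j$. (They are finitely many by Lemma~\ref{lem:abs}.) A reduction
of $\Delta_j$ with result $t$ is \emph{selected} if $t$ is named, or if some
pair of $\Lambda(t)$ is in the profile of no earlier message of $\Delta_j$. Let
$\A$ consist of
\begin{itemize}
\item the terms $\abs{v}$ with $v$ named;
\item the terms $p\abs\theta$, where $l\theta\to r\theta$ is a selected
reduction of some $\Delta_j$ and $p$ is a strict subterm of $l$, possibly a
variable.
\end{itemize}
A non-variable term $a\in\A$ such that $a\beta$ is flexible is called a
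\emph{shadow} of $a\beta$. It keeps just enough of that message to replay a
selected reduction.

\subsection{Properties of the abstraction}

\begin{lemma}\label{lem:abs}
\begin{enumerate}
\item There are $O(n)$ named messages, and $|\A|=O(n^3)$.
\item Let $p$ be in $\Gr$ or a strict subterm of a left-hand side. If $p\theta$
is rigid, then $p\abs\theta=\abs{p\theta}$.
\item The set $\A$ is closed under subterms. For $a\in\A$ the term $a\beta$ is a
message, and if it is rigid then $a=\abs{a\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Every rigid message ends a chain $v_0,\ldots,v_d$ that starts at one of the
$O(n)$ initial messages and in which $v_{e+1}$ is obtained from $v_e$ by (R)
with a pattern $p_e$. For $e+1<d$, the message $v_{e+1}$ is an instance both of
a non-variable argument of $p_e$ and of $p_{e+1}$. Thus $p_e\succ p_{e+1}$, and
by acyclicity $d$ is at most the number of patterns. As arities are bounded,
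there are $O(n)$ named messages. Hence only $O(n^2)$ pairs occur in profiles. A
derivation has no repetition, so each $\Delta_j$ has $O(n^2)$ selected
reductions. Each of them contributes $O(1)$ terms to $\A$.

2. If $p\in\Gr$, all its subterms are rigid, so $\abs{p}=p$. Otherwise use
induction on $p$. The claim holds by definition for a variable, whether or not
its value is rigid. By (R), the non-variable arguments of $p$ have rigid
instances.

3. For rigid $v$, the arguments of $\abs{v}$ are abstractions of named messages.
For a pattern $p$, the arguments of $p\abs\theta$ are the terms $q\abs\theta$
with $q$ an argument of $p$. For a variable $p$, the term $p\abs\theta$ is a
variable or the abstraction of a rigid message. This gives closure. Finally,
$(p\abs\theta)\beta=p\theta$ is a subterm of an argument of the reduction, so it
is a message, and item~2 applies.\qed
\end{proof}

We shall substitute small terms for the variables of $\A$. They are built from
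the following material.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
 & type I & type II\\\hline
\emph{alien} terms & root among the five symbols & instances of $x\bullet y$\\
\emph{numerals} & $0,\ \fst(0),\ \fst(\fst(0)),\ldots$ &
$0,\ 0\bullet0,\ 0\bullet(0\bullet0),\ldots$\\
list with head $t$, tail $L$ & $\langle t,L\rangle$ & $t\bullet L$
\end{tabular}
\end{center}
Numerals are messages of $\clos\emptyset$, their subterms are numerals, and all
but $0$ are alien. By Definition~\ref{def:adm}:
\begin{quote}
(N)\quad no instance of a left-hand side or of a pattern of $\R_0$ is alien.
\end{quote}
Choose pairwise distinct numerals outside $\A$, called \emph{tags}: a tag $\nu$
that serves as the empty list, tags $\kappa_1,\ldots,\kappa_k$, and a tag
$\tau_u$ for each $z_u\in\A$. They can be chosen of size $O(n^3)$. None of them
is $0$, since $0\in\A$.

\begin{definition}
A \emph{packing} is a substitution $\gamma$ that maps the variables $z_u\in\A$
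to pairwise distinct ground terms, called \emph{boxes}. The box $z_u\gamma$ must
be alien, must not be a numeral, and must have $\tau_u$ among its arguments. The
terms $a\gamma$ with $a\in\A$ are called \emph{faithful}.
\end{definition}

\begin{lemma}\label{lem:pack}
Let $\gamma$ be a packing.
\begin{enumerate}
\item If $a\in\A$ and $a\gamma$ is a numeral, then $a=a\gamma$. No tag is
faithful, and $\gamma$ is injective on $\A$.
\item No faithful or alien term is an instance of a left-hand side of $\R_0$.
\item Let $1\le j\le k$, and let $S$ be a set of ground terms, each faithful or
alien. Assume that, for all $a\in\A$, we have $a\gamma\in[S]$ iff
$a\beta\in D_j$. Then every reduction by a rule of $\R_0$ applied to messages of
$[S]$ has its result in $[S]$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A numeral contains no box, so $a$ has no variable. As tags are outside $\A$,
they are not faithful. Every box thus has an argument that is not faithful,
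whereas all arguments of $a\gamma$ are faithful when $a$ is not a variable. So
if $a\gamma=a'\gamma$, either both $a$ and $a'$ are variables, and then they are
equal, or neither is, and we conclude by induction on the arguments.

For the other two items, define $\rho$ on ground terms $t=g(t_1,\ldots,t_m)$ by
\[
\rho(t)=\begin{cases}
a\beta&\text{if $t=a\gamma$ with $a\in\A$,}\\
0&\text{if $t$ is alien and not faithful,}\\
g(\rho(t_1),\ldots,\rho(t_m))&\text{otherwise.}
\end{cases}
\]
This is well defined by item~1. The last equation holds for every $t$ that is
not alien, since such a term is not a box. Given a ground substitution $\theta$,
let $\theta'$ be $y\mapsto\rho(y\theta)$. By (N) we get $\rho(p\theta)=p\theta'$
for every subterm $p$ of a left-hand side of $\R_0$. The same holds for
$p\in\Gr$, because then $p=\abs{p}\in\A$.

2. For alien terms this is (N). If $l\theta=a\gamma$, then
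$a\beta=\rho(l\theta)=l\theta'$, which is impossible since $a\beta$ is a
message.

3. Observe first that a term of $[S]$ that is neither faithful nor alien is not
in $S$. It therefore has a public root and arguments in $[S]$. It follows by
induction that $\norm{\rho(t)}\in D_j$ for all $t\in[S]$: the faithful case is
the hypothesis, and the second case holds because $0\in D_j$.

Now let $l\theta\to r\theta$ be a reduction as in the statement. The root of $l$
is public and the arguments of $l\theta'$ have their normal forms in $D_j$.
Hence $\norm{\rho(r\theta)}=\norm{r\theta'}=\norm{l\theta'}\in D_j$. If
$r\theta=a\gamma$ with $a\in\A$, this says $a\beta\in D_j$, and so
$r\theta\in[S]$.

If $r\theta$ is not faithful, then $r\notin\Gr$. Consider the path
$q_0,\ldots,q_d$ of the rule. For $e<d$ the term $q_e\theta$ is not alien. If it
were faithful, its arguments would be faithful too, and going down the path we
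would find that $r\theta$ is faithful. So the first observation applies to
$q_0\theta,\ldots,q_{d-1}\theta$ in turn, and gives $r\theta\in[S]$.\qed
\end{proof}

When all faithful terms are messages, we put
$E'_j=\{\abs{v}\gamma\mid v\in E_j\}$ and $D'_j=\clos{E'_j}$. We call the
packing \emph{correct} if, in addition, for every $j$ and every rigid $v$,
\[
v\in D_j\quad\Longleftrightarrow\quad\abs{v}\gamma\in D'_j.
\]

\begin{lemma}\label{lem:transfer}
If $\gamma$ is a correct packing, the substitution
$\sigma':x\mapsto\abs{x\sigma}\gamma$ satisfies the same atoms of $\varphi$ as
$\sigma$.
\end{lemma}

\begin{proof}
For a subterm $t$ of $\varphi$ let $v_t=\norm{t\sigma}$, which is rigid. We show
by induction that $\norm{t\sigma'}=\abs{v_t}\gamma$. This is clear for a
variable. Let $t=g(t_1,\ldots,t_m)$ and
$b=g(\abs{v_{t_1}},\ldots,\abs{v_{t_m}})$, so that
$\norm{t\sigma'}=\norm{b\gamma}$. If $g(v_{t_1},\ldots,v_{t_m})$ is a message,
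it equals $v_t$, and $b=\abs{v_t}$. Otherwise it is $l\theta$ for a rule
$l\to r$ with $r\theta=v_t$. By Lemma~\ref{lem:abs}(2),
$b=l\abs\theta\to r\abs\theta=\abs{v_t}$. In both cases
$\norm{b\gamma}=\abs{v_t}\gamma$.

Equations keep their truth value because $v\mapsto\abs{v}\gamma$ is injective on
rigid messages. Deducibility atoms keep theirs by correctness.\qed
\end{proof}

\begin{lemma}[Replay]\label{lem:replay}
Let $\gamma$ be a packing whose faithful terms are messages. Let
$l\theta\to r\theta$ be a selected reduction applied to $u_1,\ldots,u_m$. Assume
that $a\gamma\in D'_j$ for every $a\in\A$ with $a\beta\in\{u_1,\ldots,u_m\}$.
Then $r\abs\theta\in\A$ and $r\abs\theta\gamma\in D'_j$. In particular, if
$r\theta$ is rigid, then $\abs{r\theta}\gamma\in D'_j$.
\end{lemma}

\begin{proof}
We have $r\abs\theta\in\A$, as $r$ is in $\Gr$ or is a strict subterm of $l$.
Let $l=g(p_1,\ldots,p_m)$. Each $p_i\abs\theta$ is in $\A$ and is mapped to
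$u_i$ by $\beta$, so $p_i\abs\theta\gamma\in D'_j$. Applying $g$ to these terms
gives $l\abs\theta\gamma$, which rewrites to the message $r\abs\theta\gamma$.
The last claim follows from Lemma~\ref{lem:abs}(2).\qed
\end{proof}

\section{Decidability of satisfiability}\label{sec:decision}

We can now state our main result.

\begin{theorem}\label{th:main}
Let $\I$ be a fixed admissible intruder system. Every satisfiable constraint
formula of length $n$ has a solution of size $O(n^6)$, and $\I$-Satisfiability
is NP-complete.
\end{theorem}

The proof has three steps. We build a correct packing for type~I, then one for
type~II, and finally give the algorithm.

\subsection{First step: a packing for type I}

For a flexible message $u$, let $F(u)$ be the union of $\{u\}$ and of the sets
$F(u')$ for the flexible arguments $u'$ of $u$. We define $\gamma$ together with
the following terms. Lists are written in an arbitrary fixed order.
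\begin{itemize}
\item For rigid $v\notin D_i$, the \emph{lock} of the pair $(i,v)$ is
$\enc(\kappa_i,\abs{v}\gamma)$. Its \emph{index} is $i$. The locks of a message
$u$ are those of the pairs in $\Lambda(u)$. For flexible $u$, let $L_u$ be the
list of its locks.
\item The two \emph{bridges} of a shadow $a$ of $u$ are $\enc(a\gamma,L_u)$ and
$\enc(L_u,a\gamma)$. For flexible $u$, let $\Br(u)$ be the set of the bridges of
all shadows of messages of $F(u)$.
\item For flexible $u$, let $K_u$ be the list of the locks of $u$ and of the
elements of $\Br(u)$. If $z_u\in\A$, we put
\[
z_u\gamma=\enc(K_u,\tau_u).
\]
\end{itemize}
The definition of $K_u$ uses $z_w\gamma$ only for strict subterms $w$ of $u$, so
the recursion is well founded. Clearly $\gamma$ is a packing.

The intention is that party $i$ never obtains a lock of index $i$, and that
holding all the locks of $u$ stands for knowing $u$. Bridges convert these locks
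into the shadows of $u$ and back, and may be seen by everybody.

Let $W$ consist of the faithful terms, the numerals, the locks, the bridges, and
all lists whose entries are locks or bridges. This set is closed under subterms,
and each of its elements is faithful or alien. In this subsection ``list'' means
such a list.

\begin{lemma}\label{lem:classes}
These five classes of terms are pairwise disjoint, except that a numeral may be
faithful or be the empty list. All elements of $W$ are messages.
\end{lemma}

\begin{proof}
A faithful pair is not a box, so its components are faithful. Since $\nu$ is not
faithful, no list is. Consequently a box has no faithful argument, and any other
faithful term with root $\enc$ has two. Locks and bridges have exactly one, so
they are not faithful. A lock is not a bridge, because $\kappa_i$ is neither
faithful nor a list. The remaining cases are separated by their roots.

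As $W$ is closed under subterms, it remains to show that none of its elements is
an instance of a left-hand side. For $\R_0$ this is Lemma~\ref{lem:pack}(2). An
element with root $\fst$, $\snd$ or $\dec$ is a numeral, which is a message, or
is $a\gamma$ for a non-variable $a\in\A$. If $a\gamma$ is a projection of a
pair, then this pair is not a box, and $a$ is itself a projection of a pair. If
$a\gamma=\dec(\enc(t,t'),t')$, then $t'$ is faithful, so $\enc(t,t')$ is not a
box. By injectivity $a$ has the form $\dec(\enc(a_1,a_2),a_2)$. In both cases
$a\beta$ would be reducible, contrary to Lemma~\ref{lem:abs}(3).\qed
\end{proof}

\begin{lemma}[No deduction is lost]\label{lem:lost}
If $v\in D_j$ is rigid, then $\abs{v}\gamma\in D'_j$.
\end{lemma}

\begin{proof}
Call a rigid message $u$ \emph{covered} if $\abs{u}\gamma\in D'_j$. Call a
flexible message $u$ covered if $D'_j$ contains its locks and $\Br(u)$. We first
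note:
\begin{quote}
$(*)$\quad if $u$ is covered, then $D'_j$ contains the locks of $u$, and
contains $a\gamma$ for every $a\in\A$ with $a\beta=u$.
\end{quote}
For rigid $u$, the only such $a$ is $\abs{u}$, and the locks are composed from
$\abs{u}\gamma$ and tags. For flexible $u$, the lists $K_u$ and $L_u$ can be
composed. If $a=z_u$, we encrypt $K_u$ with $\tau_u$. If $a$ is a shadow, we
decrypt its first bridge with $L_u$. Conversely, if $z_u\in\A$ and
$z_u\gamma\in D'_j$, then $u$ is covered, by decryption with $\tau_u$ and
projections.

We prove by induction along $\Delta_j$ that each of its messages $t$ is covered.
This is clear if $t\in E_j$. Otherwise $t$ is obtained from covered messages
$u_1,\ldots,u_m$, to which $(*)$ applies.

\smallskip\noindent\emph{Composition, $t=g(u_1,\ldots,u_m)$.}
A non-variable $a\in\A$ with $a\beta=t$ has the form $g(a_1,\ldots,a_m)$ with
$a_i\in\A$ and $a_i\beta=u_i$. So $a\gamma\in D'_j$. This settles the case where
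$t$ is rigid. If $t$ is flexible, its locks are in $D'_j$ by~(\ref{eq:profile}).
The bridges of the shadows of $t$ can then be composed. Every other element of
$\Br(t)$ is in $\Br(u_i)$ for a flexible $u_i$.

\smallskip\noindent\emph{Reduction $l\theta\to r\theta=t$.}
If $t$ is rigid, the reduction is selected and Lemma~\ref{lem:replay} concludes.
Assume that $t$ is flexible. Then $r\notin\Gr$, and we consider the path
$q_0,\ldots,q_d$ of the rule.
\begin{itemize}
\item Suppose that some $q_e\theta$ with $e<d$ is rigid. By (R), $q_{d-1}\theta$
is rigid. So $t$ is named and the reduction is selected. By (R) again, $r$ is a
variable, since $t$ is flexible. Hence $r\abs\theta=z_t$.
Lemma~\ref{lem:replay} gives $z_t\gamma\in D'_j$, and $t$ is covered.
\item Otherwise all $q_e\theta$ are flexible, so $F(t)\subseteq F(q_0\theta)$.
As $q_0\theta$ is one of the $u_i$, we get $\Br(t)\subseteq D'_j$. It remains to
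obtain the locks of $t$. If the reduction is not selected, each of them is a
lock of an earlier message, and is in $D'_j$ by $(*)$. If it is selected,
Lemma~\ref{lem:replay} gives $a\gamma\in D'_j$ for $a=r\abs\theta$, which is
$z_t$ or a shadow of $t$. In the first case $t$ is covered. In the second we
decrypt the bridge $\enc(L_t,a\gamma)\in\Br(t)$ and project.\qed
\end{itemize}
\end{proof}

\begin{lemma}[No deduction is gained]\label{lem:gained}
If $v$ is rigid and $\abs{v}\gamma\in D'_j$, then $v\in D_j$.
\end{lemma}

\begin{proof}
Let $S\subseteq W$ consist of
\begin{itemize}
\item the terms $a\gamma$ with $a\in\A$ and $a\beta\in D_j$;
\item all numerals and all bridges;
\item the locks whose index is not $j$;
\item the lists in which no entry is a lock of index $j$.
\end{itemize}
By Lemma~\ref{lem:classes}, an element of $W$ is in $S$ exactly when it meets
the condition for its class. The two overlaps are consistent: $\nu$ has no
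entry, and a faithful numeral $a\gamma$ satisfies $a\beta=a\in D_j$. Since a
message $u$ has a lock of index $j$ exactly when $u\notin D_j$, we have for
flexible $u$
\begin{equation}\label{eq:lists}
L_u\in S\iff u\in D_j\iff K_u\in S.
\end{equation}

We claim that $[S]\cap W=S$. As $W$ is closed under subterms, it suffices to
show that a term $t\in W$ with a public root and arguments in $S$ is in $S$. If
$t=a\gamma$ with $a$ not a variable, this holds because $D_j$ is closed under
composition. If $t$ is a box, it follows from~(\ref{eq:lists}). A lock of index
$j$ cannot be such a term, since its second argument is $\abs{w}\gamma$ with
$w\notin D_j$. The other cases are immediate.

We now show that $S$ is stable. Lemma~\ref{lem:pack}(3) handles $\R_0$. A pair
or ciphertext in $[S]\setminus S$ has its arguments in $[S]$, so we need only
consider pairs and ciphertexts in $S$. A pair in $S$ is a list or is faithful.
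Its components are in $S$, in the latter case because $D_j$ is closed under
projections. Finally let $\enc(t,t')\in S$ and $t'\in[S]$. Then
$t'\in[S]\cap W=S$, and we check that $t\in S$.
\begin{itemize}
\item If the ciphertext is $\enc(a_1,a_2)\gamma$ with $\enc(a_1,a_2)\in\A$, then
$\enc(a_1\beta,a_2\beta)$ and $a_2\beta$ are in $D_j$. Hence so is $a_1\beta$.
\item If it is a box $z_u\gamma$, then $u\in D_j$, and $t=K_u\in S$
by~(\ref{eq:lists}).
\item If it is a lock, $t$ is a numeral.
\item If it is a bridge of a shadow $a$ of $u$, then $\{t,t'\}=\{a\gamma,L_u\}$.
Each of these two terms is in $S$ iff $u\in D_j$.
\end{itemize}
Since $E'_j\subseteq S$, (\ref{eq:stable}) gives $D'_j\cap W\subseteq S$. Thus
$\abs{v}\gamma\in S$, which means $v\in D_j$.\qed
\end{proof}

The packing is therefore correct. There are $O(n^3)$ boxes, locks and bridges,
and each list $K_u$ or $L_u$ has length $O(n^3)$. The set of faithful terms thus
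has size $O(n^6)$.

\subsection{Second step: a packing for type II}

Here we have no encryption with which to build bridges, but we shall see that no
flexible message has to be extracted. For flexible $u$, let $L_u$ be the list of
the terms $\abs{v}\gamma$ with $(i,v)\in\Lambda(u)$. If $z_u\in\A$, put
\[
z_u\gamma=\tau_u\bullet L_u.
\]
The recursion is well founded as before. A box is not a numeral because
$\tau_u\neq0$, so $\gamma$ is a packing. The set of faithful terms has size
$O(n^4)$.

\begin{lemma}\label{lem:typeII}
This packing is correct.
\end{lemma}

\begin{proof}
Every subterm of a faithful term is faithful, a numeral or a list, and hence is
faithful or alien. By Lemma~\ref{lem:pack}(2), faithful terms are messages.
Moreover no list of faithful terms is faithful, by induction on its length.
Indeed $\nu$ is not faithful. A longer list has a tail that is not faithful, so
it could be faithful only as a box, and its head is not a tag.

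\smallskip\noindent\emph{No deduction is lost.}
Every flexible message of $\Delta_j$ is obtained by composition. Otherwise let
$t$ be the first exception. It is not in $E_j$, so it results from a reduction
$l\theta\to r\theta$, with $r\notin\Gr$ and with path $q_0,\ldots,q_d$. Since
$r$ is not a variable, (R) shows that all $q_e\theta$ are flexible. The message
$q_0\theta$ precedes $t$ and is therefore composed. So $q_1\theta$ precedes $t$,
and so on. In the end $t$ precedes itself, which is absurd.

We now prove by induction along $\Delta_j$ that, for each of its messages $t$,
the set $D'_j$ contains $\abs{v}\gamma$ for all $(i,v)\in\Lambda(t)$, and
$a\gamma$ for all $a\in\A$ with $a\beta=t$. For rigid $t$ this only says
$\abs{t}\gamma\in D'_j$. The case $t\in E_j$ is clear. If $t$ results from a
reduction, it is rigid, and Lemma~\ref{lem:replay} applies. Let $t$ result from
a composition. For non-variable $a$, we compose $a\gamma$ from its arguments.
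This suffices if $t$ is rigid. If $t$ is flexible, the claim on $\Lambda(t)$
follows from~(\ref{eq:profile}), and then $z_t\gamma$ can be composed if
$z_t\in\A$.

\smallskip\noindent\emph{No deduction is gained.}
Let $S=\{a\gamma\mid a\in\A,\ a\beta\in D_j\}$. We show by induction on the term
$a\gamma$ that $a\gamma\in[S]$ implies $a\beta\in D_j$. If $a\gamma\in S$, this
follows from injectivity. Otherwise $a\gamma$ has a public root and arguments in
$[S]$. If $a$ is not a variable, the induction hypothesis and a composition
conclude. If $a=z_u$, then $L_u\in[S]$. As lists are not in $S$, all entries of
$L_u$ are in $[S]$. By induction, $v\in D_j$ for all $(i,v)\in\Lambda(u)$. This
excludes $i=j$, so $u\in D_j$.

By Lemma~\ref{lem:pack}(3), $S$ is stable. It contains $E'_j$, so
$D'_j\subseteq[S]$. Hence, for rigid $v$, $\abs{v}\gamma\in D'_j$ implies
$v\in D_j$.\qed
\end{proof}

\subsection{Third step: the decision procedure}

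\begin{proof}[of Theorem~\ref{th:main}]
If $\sigma$ satisfies $\varphi$, the two preceding steps and
Lemma~\ref{lem:transfer} give a solution of size $O(n^6)$. The algorithm guesses
a ground substitution of this size, up to renaming of the free constants that
are not in $\varphi$, and checks that its values are messages. It normalises the
instantiated subterms of $\varphi$ from the leaves upwards. Each of them needs
at most one rewriting step and adds at most one node outside $\Gr$. The
algorithm then evaluates the atoms, using Lemma~\ref{lem:ground}. That test is
deterministic, so it also handles negated atoms. The problem is thus in NP.

For hardness, replace each variable $X$ of a propositional formula with an atom
$x_X=0$.\qed
\end{proof}

\begin{corollary}\label{cor:ks}
Satisfiability is NP-complete for $\I_{\rm DSKS}$, $\I_{\rm DEO}$ and
$\I_{\rm KS}$, for $\I_{\rm DY}$, and for the union of $\I_{\rm DY}$ with any of
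the first three. For $\I_{\rm DSKS}$ and $\I_{\rm DEO}$, it is already NP-hard
on the well-formed systems of~\cite{CK07}.
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{lem:adm}. For the second, take three
free constants, and let $E$ consist of the six messages $\PK(c\bullet c')$ with
$c\neq c'$ among them. No deduction step yields a message with root $\PK$. Given
a graph, take for each edge $e=(a,b)$ the constraint $E\rhd v_e$ and the
equation $v_e=\PK(x_a\bullet x_b)$. This system is well-formed, and it is
satisfiable iff the graph is $3$-colourable.\qed
\end{proof}

\section{Undecidable extensions}\label{sec:limits}

We write the configurations of a two-counter machine as terms
$q(\suc^a(0),\suc^b(0))$, where $q$ is a state. Its instructions become finitely
many pairs of terms $(\lambda,\mu)$. For the first counter, an increment, a
decrement and a zero test have the forms
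\[
\begin{array}{c}
\bigl(q(y_1,y_2),\,q'(\suc(y_1),y_2)\bigr),\qquad
\bigl(q(\suc(y_1),y_2),\,q'(y_1,y_2)\bigr),\\[2pt]
\bigl(q(0,y_2),\,q'(0,y_2)\bigr),
\end{array}
\]
and the second counter is treated symmetrically. If $\lambda\theta$ is a
configuration, $\mu\theta$ is its successor. By Minsky's theorem~\cite{Minsky67}
there is a fixed deterministic machine for which halting from a given
configuration $c_0$ is undecidable. We may assume that it halts only in one
configuration $c_{\rm f}$. We denote the run from $c_0$ by $c_0,c_1,\ldots$

\subsection{Quantifier alternation}

The existential theory of the subterm relation is decidable, while its
$\exists\forall$ fragment is not~\cite{Venk87}. The same boundary holds for
deducibility. We use the standard method of encoding a whole computation in one
term, as in~\cite{Venk87,Treinen92}.

\begin{theorem}\label{th:alt}
For every admissible system, it is undecidable whether a sentence
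$\exists x\,\forall y_1y_2y_3\ \varphi$ is true, where $\varphi$ is a constraint
formula and the variables range over messages.
\end{theorem}

\begin{proof}
For type~I, put $x\bullet y=\dec(0,\langle x,y\rangle)$. In both types, if $u$
and $v$ are messages, then $u\bullet v$ is a message that can be composed from
them, determines them, and is not an instance of a pattern. We claim:
\begin{quote}
if the message $w=u\bullet v$ is not in $\Gr$, and
$t\in\clos{\{w\}}\setminus\clos\emptyset$, then $w$ is a subterm of $t$.
\end{quote}
Let $\delta$ replace all occurrences of $w$ with $0$. It fixes $\Gr$, and
$\delta(p\theta)=p(\delta\circ\theta)$ for every strict subterm $p$ of a
left-hand side. Induction along a derivation then gives
$\norm{\delta(t)}\in\clos\emptyset$ for all $t\in\clos{\{w\}}$. If $w$ is not a
subterm of $t$, then $\delta(t)=t$. This proves the claim.

Number the states, and encode $\suc(y)$ by $0\bullet y$ and $q(y_1,y_2)$ by
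$\suc^q(0)\bullet(y_1\bullet y_2)$. All configurations are then in
$\clos\emptyset$. With $b$ a free constant, let $\varphi$ be
\[
\neg(\emptyset\rhd x)\ \wedge\ \{c_0\bullet b\}\rhd x\ \wedge
\bigwedge_{(\lambda,\mu)}
\bigl(\{\lambda\bullet y_3\}\rhd x\Rightarrow
\{\mu\bullet(\lambda\bullet y_3)\}\rhd x\bigr).
\]
Put $H_0=c_0\bullet b$ and $H_{i+1}=c_{i+1}\bullet H_i$. If the sentence is true
with witness $t$, then $t\in\clos{\{H_i\}}$ for every $c_i$ in the run. By the
claim all the $H_i$ are subterms of $t$, so the run is finite.

Conversely, let the run end at $c_m$, and take $x=H_m$. The first two conjuncts
hold. Assume $H_m\in\clos{\{w\}}$ with $w=(\lambda\bullet y_3)\theta$. Then $w$
contains $b$, and by the claim it is a subterm of $H_m$. Hence $w=H_i$ for some
$i$, and $\lambda\theta=c_i$. So $i<m$ and $\mu\theta\bullet w=H_{i+1}$, from
which $H_m$ can be composed.\qed
\end{proof}

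\subsection{Weaker hypotheses on the intruder}

The first item below adapts the undecidability result
of~\cite[App.~A]{ACRTgen}. The other two show that the presence of both pairing
and encryption is needed in the statement for type~I.

\begin{proposition}\label{prop:sharp}
Each of the following classes contains an intruder system for which
satisfiability is undecidable:
\begin{enumerate}
\item the systems of type~I, and those of type~II, if acyclicity is not
required;
\item the acyclic systems defined as in type~I, but without encryption;
\item the acyclic systems defined as in type~I, but without pairing.
\end{enumerate}
\end{proposition}

\begin{proof}
The states, $\suc$, $G$ and $T$ are private symbols. The symbols $0$, $\fire$,
$\mathrm{next}$ and a binary symbol $h$ that occurs in no rule are public. There
is one rule for $\fire$ for each pair $(\lambda,\mu)$. In the systems below, the
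roots of left-hand sides occur in no pattern, and rules with the same root
return the subterm at the same position. The systems are thus subterm
convergent. In items 2 and 3 they are acyclic, since the root decreases along
$\succ$ in the order $G>T>q>\suc,0$. Let $X$ be the set of the messages
$T(c_i)$. In each case we give a formula that is satisfiable iff the run reaches
some $c_m=c_{\rm f}$.

1. Take the rules $\fire(G(\lambda,G(\mu,y)))\to G(\mu,y)$, with or without
$\R_{\rm pair}\cup\R_{\rm enc}$, and the formula
$\{G(c_0,x)\}\rhd G(c_{\rm f},x')$. If the machine halts, a solution is
$x=G(c_1,\ldots G(c_m,0)\ldots)$ and $x'=0$. Conversely, the set of all messages
of the form $G(c_i,u)$ is stable. As $G$ is private, a solution forces
$c_{\rm f}$ to be some $c_i$.

2. Take $\R_{\rm pair}$, the rules
$\fire(G(\lambda,T(\mu)),T(\lambda))\to T(\mu)$, and the formula
\[
\{x,T(c_0)\}\rhd T(c_{\rm f})\ \wedge\ \neg\bigl(\{x\}\rhd T(c_{\rm f})\bigr).
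\]
If the machine halts, let $x$ be a list, ending in $0$, of the messages
$G(c_i,T(c_{i+1}))$. The first conjunct holds. If $S$ is the set of these
messages, then $[S]$ has no term with root $T$. So $S$ is stable, and the second
conjunct holds. Conversely, let $u$ be a solution. The set $\clos{\{u\}}\cup X$
is stable, since a reduction by $\fire$ has either both arguments in
$\clos{\{u\}}$, or its second argument and its result in $X$. This set thus
contains $T(c_{\rm f})$, and the second conjunct gives $T(c_{\rm f})\in X$.

3. Take $\R_{\rm enc}$, the rules
\[
\fire(G(\lambda,T(\mu),y),T(\lambda))\to T(\mu),\qquad
\mathrm{next}(G(x_1,x_2,y))\to y,
\]
and, with $b$ a free constant, the formula
$\{x,T(c_0)\}\rhd b\wedge\{x,T(c_0)\}\rhd T(c_{\rm f})$. If the machine halts,
nest the terms $G(c_i,T(c_{i+1}),\cdot)$ and put $b$ in the last hole.
Conversely, let $u$ be a solution. Let $Y$ be the chain of subterms reached from
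$u$ by repeatedly taking the third argument of $G$ or the first argument of
$\enc$. The union of $Y$ with the set of all messages with root $T$ is stable,
so $b\in Y$. Hence $b$ ends the chain, and no element of $Y$ has root $T$. It
follows that $Y\cup X$ is stable, and that $T(c_{\rm f})\in X$.\qed
\end{proof}

Thanks to the symbol $h$, the systems of items 2 and 3 meet every requirement of
an admissible system of type~II except the one on right-hand sides. That
requirement cannot be dropped either.

\section{Conclusion}\label{sec:conclusion}

For the key substitution intruders, constraint solving stays NP-complete when
monotonicity, origination and positivity are all abandoned. Beyond signatures,
the proof shows that pairing and symmetric encryption suffice to compress the
exchanges of any number of parties, in any fixed acyclic subterm theory on other
symbols, without changing what each party learns about the terms of the formula.
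We leave open whether this remains true in the presence of a set constructor or
of exclusive or, and whether sentences with one or two universal quantifiers
after the existential ones are decidable.

\end{document}
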